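\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\he}{\hat\epsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\framed}[1]{\begin{center}\fbox{\begin{minipage}{0.96\linewidth}#1\end{minipage}}\end{center}}
\newcommand{\code}[1]{\begin{tabbing}\hspace{4mm}\=\hspace{6mm}\=\hspace{6mm}\=\hspace{6mm}\=\kill #1\end{tabbing}}

\title{The Query Complexity of Distributed Learning\\ with Adversarial Gradient Perturbations}
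\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server wants to minimize the average of $n$ convex $L$-smooth losses, and the clients holding them may distort every gradient by an arbitrary vector of norm at most $\eps$. If a minimizer lies within distance $R$ of the origin, Sangsiri and Tao showed that a sub-optimality gap $\tau\ge5\eps R$ is attainable, and asked for tight query bounds. We determine the high-probability query complexity, up to logarithmic factors, all the way down to the feasibility threshold $\tau_0=\eps R-\eps^2/(2L)$. With $\Delta=\tau-\tau_0$, failure probability $\delta$, and gradients of norm at most $B$ at the origin, it is the smaller of
\[
n+\sqrt{\frac{nLR^2}{\tau}}
\qquad\text{and}\qquad
\Big(\frac{B^2R^2}{\Delta^2}+\frac{BLR^3}{\tau\Delta}\Big)\ln\frac1\delta .
\]
When the second expression is the smaller one, our bounds match up to a constant factor.
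\end{abstract}

\section{Introduction}\label{sec:intro}

A client that wishes to protect its data may report only distorted gradients. If the distortion is adversarial, averaging does not remove it, and some loss of accuracy is unavoidable. This paper asks how much communication is needed to reach the accuracy that remains possible.

We use the model of Sangsiri and Tao \cite{st26}, called \emph{distributed learning with adversarial gradient perturbations} (DLAGP). Client $i\in[n]$ owns a convex $L$-smooth function $\ell_i:\real^d\to\real$. Let $f=\frac1n\sum_i\ell_i$, and let $w^*$ be the minimizer of $f$ of least Euclidean norm. The server knows $L$, $\eps$, and two numbers $R,B$ with
\[
\norm{w^*}\le R,\qquad \max_i\norm{\nabla\ell_i(0)}\le B .
\]
With probability at least $1-\delta$, it must output a vector $w$ whose \emph{gap} $f(w)-f(w^*)$ is at most $\tau$. It has one operation available.
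\begin{quote}
{\bf Query:} The server names a client $i$ and a point $w$, and receives some $v$ with $\norm{v-\nabla\ell_i(w)}\le\eps$.
\end{quote}
The clients may collude. A reply may depend on everything that has happened so far, including the server's past coin tosses. We count queries in the worst case. The two questions posed in \cite{st26} are the following.
\begin{itemize}
\item {\bf Q1:} Which gaps $\tau$ are attainable?
\item {\bf Q2:} How many queries does an attainable gap cost?
\end{itemize}
That paper places the threshold of {\bf Q1} between $\eps R/2$ and $5\eps R$. Its main theorem \cite[Theorem~3]{st26} reaches any $\tau\ge5\eps\norm{w^*}$ in $O(K)$ iterations, where
\begin{equation}\label{eq:K}
K=\min\{LR^2/\tau,\ LR/\eps\}.
\end{equation}
This yields the query bounds
\begin{equation}\label{eq:old}
O(nK)\qquad\text{and, for $\tau\ge5.01\,\eps R$,}\qquad \tO\big(LR^4(B+LR)^2/\tau^3\big).
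\end{equation}
Finding tight bounds is left open there.

\head{Our Results and Implications.} Assume $0\le\eps\le LR$, and define
\[
\tau_0=\eps R-\frac{\eps^2}{2L},\qquad \Delta=\tau-\tau_0,
\]
\[
Q_1=n+\sqrt{\frac{nLR^2}{\tau}},\qquad
Q_2=\Big(\frac{B^2R^2}{\Delta^2}+\frac{BLR^3}{\tau\Delta}\Big)\ln\frac1\delta .
\]
The origin has gap at most $\min\{BR,LR^2/2\}$, so only smaller targets need any queries. At $\eps=LR$ the value $\tau_0$ already equals $LR^2/2$, which is why larger $\eps$ can be ignored. The notation $\tO(\cdot)$ hides factors polylogarithmic in $n$, $LR^2/\Delta$, and $1/\delta$.

\framed{\begin{theorem}\label{thm:main}
Let $\tau>\tau_0$ and $0<\delta\le1/4$.
\begin{enumerate}
\item[(i)] DLAGP can be solved with $\tO(Q_1)$ queries, without knowledge of $B$.
\item[(ii)] DLAGP can be solved with $O(Q_2)$ queries.
\item[(iii)] There is an absolute constant $c>0$ such that, if $\tau\le c\min\{BR,LR^2\}$, $\delta\le c\Delta/\tau$, and $d$ is large enough, every algorithm needs $\Omega(\min\{Q_1,Q_2\})$ queries.
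\end{enumerate}
\end{theorem}}

\begin{itemize}
\item Answers for {\bf Q1}. No gap below $\tau_0$ can be guaranteed, and every gap above it can. The distance $\Delta$ to the threshold enters (i) only through logarithms. Under the condition $\tau\ge\eps\norm{w^*}$, in place of $\tau\ge5\eps\norm{w^*}$, the first bound of \eqref{eq:old} drops from $nK$ to $n+\sqrt{nK}$ times logarithmic factors (Corollary~\ref{cor:sensitive}).

\item Answers for {\bf Q2}. The complexity is $\min\{Q_1,Q_2\}$ up to logarithmic factors, and it is $\Theta(Q_2)$ when $Q_2\le Q_1$. Suppose $\tau\ge1.01\,\eps R$. Then the condition on $\delta$ only asks for a small constant, and $Q_2=\Theta(B(B+LR)R^2\tau^{-2}\ln(1/\delta))$. Ignoring logarithms, this is smaller than the second bound of \eqref{eq:old} by a factor of $(LR^2/\tau)(1+LR/B)$. Closer to the threshold, the two terms of $Q_2$ grow at different rates, $\Delta^{-2}$ and $\Delta^{-1}$, and both are necessary.
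\end{itemize}

\section{Related Work}\label{sec:related}

For a single function, acceleration with bounded gradient errors goes back to d'Aspremont \cite{d08} and to Devolder, Glineur, and Nesterov \cite{dgn14}. Later analyses for unbounded domains include \cite{vgds21,lt24}. To run these methods in DLAGP, the server has to approximate the gradient of $f$ in every iteration. Section~\ref{sec:discussion} compares the resulting bounds with ours.

With exact gradients, accelerated variance reduction needs $\tO(Q_1)$ queries \cite{lmh15,llz19,sjm20}, and Woodworth and Srebro \cite{ws16} proved that this is optimal up to logarithms. The extensions in \cite{llz19,km19} allow zero-mean noise in the component gradients. Bounds independent of $n$ come from stochastic approximation \cite{njls09}, which has also been analyzed with biased oracles \cite{hpgs16}. We know of no earlier result that keeps the rate $Q_1$ under adversarial errors up to the threshold, or that identifies $Q_2$.

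Several of our tools are borrowed. The innermost routine uses the update and the ascent inequality of stochastic dual coordinate ascent (SDCA) \cite{sz13}. Placing such a routine inside an accelerated proximal loop follows \cite{lmh15,fgks15}, with an error criterion of the kind used by Monteiro and Svaiter \cite{ms13}. Geometrically shrinking steps are used to turn distance guarantees into value guarantees in \cite{ddxz19,fkt20}. Hare and Planiden \cite{hp16} compute a proximal point of a single function, from exact values and inexact subgradients, to the same limiting accuracy as our Theorem~\ref{thm:prox}. Our first lower bound extends the hard pair of functions in \cite{st26}, and our third adapts the alternating chains of \cite{ws16}.

\section{Foundation: Proximal Points from Perturbed Replies}\label{sec:prox}

For $T>0$, let $\prox_T(y)$ be the minimizer of $f(v)+\norm{v-y}^2/(2T)$. If $f$ is linear and all clients add the same vector of norm $\eps$ to their replies, the apparent proximal point moves by $T\eps$. This section shows how to compute $\prox_T(y)$ with essentially no larger error, whatever the clients do.

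We use the following standard facts \cite{b17}. A convex $L$-smooth function $\ell$ satisfies
\begin{gather*}
0\le\ell(v)-\ell(w)-\ip{\nabla\ell(w)}{v-w}\le\tfrac L2\norm{v-w}^2,\qquad
\norm{\nabla\ell(w)}^2\le2L(\ell(w)-\inf\ell),\\
\norm{\nabla\ell(v)-\nabla\ell(w)}^2\le L\ip{\nabla\ell(v)-\nabla\ell(w)}{v-w},
\end{gather*}
and its conjugate $\ell^*$ is $(1/L)$-strongly convex. The map $\prox_T$ is nonexpansive and fixes $w^*$, and $p=\prox_T(y)$ satisfies $y=p+T\nabla f(p)$.

\subsection{Short Steps}

A proximal step of length at most $n/L$ can be approximated with nearly linearly many queries, in the following sense. Fix $C=2^{24}$; we make no attempt to optimize constants.

\framed{\begin{lemma}\label{lem:short}
Let $0<t\le n/L$, $\Gamma\ge\norm{\nabla f(y)}+\eps$, and $0<\nu\le\Gamma/2$. There is a procedure \texttt{\upshape short-step}$(y,t,\Gamma,\nu,\delta)$ that makes $O(n\log\frac\Gamma\nu\log\frac{n\Gamma}{\nu\delta})$ queries and returns $x,g\in\real^d$ with the following property. With probability at least $1-\delta$, there exist $\xi\ge0$ and $e\in\real^d$ with $\norm e\le\eps$ such that
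\begin{align}
f(v)&\ge f(x)+\ip{g-e}{v-x}-\xi\qquad\text{for all }v\in\real^d,\label{eq:short1}\\
\xi+\frac{\norm{x-y+tg}^2}{2t}&\le t\,\big(C(\eps^2-\norm e^2)+\nu^2\big).\label{eq:short2}
\end{align}
\end{lemma}}

The proof is in Appendix~\ref{app:short}. The important feature is the factor $\eps^2-\norm e^2$. The vector $e$ is a weighted average of all perturbations received. If the perturbations agree, they merely add a linear term to $f$, and the procedure converges. If they disagree, they can prevent convergence, but they then partly cancel in $e$. The clients cannot cause both kinds of damage in full.

\subsection{Long Steps}

Given $y$, $T$, $\nu$, and $\delta$, set
\[
\beta=\min\Big\{\frac1{2C},\sqrt{\frac n{LT}}\Big\},\qquad t=\beta^2T,\qquad
\Gamma=6(1+LT)^2LR,\qquad I=\Big\lceil\frac2\beta\ln\frac\Gamma\nu\Big\rceil .
\]
\code{
\>{\bf algorithm long-step} $(y,T,\nu,\delta)$\\
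\>1.\> $x_0\leftarrow y$, $z_0\leftarrow y$\\
\>2.\>{\bf for} $k=1,\dots,I$ {\bf do}\\
\>3.\>\> $c_k\leftarrow(1-\beta)x_{k-1}+\beta(1-\beta)z_{k-1}+\beta^2y$\\
\>4.\>\> $(x_k,g_k)\leftarrow$ \texttt{short-step}$(c_k,t,\Gamma,\nu,\delta/I)$\\
\>5.\>\> $z_k\leftarrow(1-\beta)z_{k-1}+\beta(y-Tg_k)$\\
\>6.\>{\bf return} $z_I$
}

\framed{\begin{theorem}\label{thm:prox}
Let $\norm{y-w^*}\le2R$ and $0<\nu\le LR$. Algorithm \texttt{\upshape long-step} makes
$O\big((n+\sqrt{nLT})\log^2\frac\Gamma\nu\log\frac{n\Gamma}{\nu\delta}\big)$
queries. With probability at least $1-\delta$, its output is within distance $T(\eps+2\nu)$ of $\prox_T(y)$.
\end{theorem}}

\begin{proof}
The query count follows from Lemma~\ref{lem:short}. Write $p=\prox_T(y)$, and define
\[
h(v)=f(v)-f(p)-\ip{\nabla f(p)}{v-p}\ge0,\qquad Z_k=z_k-p,\qquad \Phi_k=h(x_k)+\frac{\norm{Z_k}^2}{2T}.
\]
Suppose that the $k$-th call succeeds, with witnesses $e$ and $\xi$. Put $b=g_k-e-\nabla f(p)$ and $r=x_k-c_k+tg_k$. Lines 3 and 5, together with $y=p+T\nabla f(p)$, give
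\[
x_k=(1-\beta)x_{k-1}+\beta z_k+r,\qquad Z_k+\beta Tb=(1-\beta)Z_{k-1}-\beta Te .
\]
By \eqref{eq:short1}, $h(v)\ge h(x_k)+\ip b{v-x_k}-\xi$ for all $v$. Take $v=x_{k-1}$ with weight $1-\beta$ and $v=p$ with weight $\beta$. The first identity yields
\[
h(x_k)\le(1-\beta)h(x_{k-1})+\beta\ip b{Z_k}+\ip br+\xi .
\]
The second identity and the convexity of $\norm\cdot^2$ yield
\[
\frac{\norm{Z_k}^2}{2T}+\beta\ip b{Z_k}+\frac t2\norm b^2\le(1-\beta)\frac{\norm{Z_{k-1}}^2}{2T}+\frac{\beta T}2\norm e^2 .
\]
Add the two inequalities and use $\ip br\le\frac t2\norm b^2+\frac1{2t}\norm r^2$. Then apply \eqref{eq:short2} and $Ct\le\beta T/2$:
\begin{equation}\label{eq:Phi}
\Phi_k\le(1-\beta)\Phi_{k-1}+\frac{\beta T}2\norm e^2+\xi+\frac{\norm r^2}{2t}
\le(1-\beta)\Phi_{k-1}+\frac{\beta T}2(\eps^2+\nu^2).
\end{equation}

Next we check that each call meets the hypotheses of Lemma~\ref{lem:short} if all earlier calls succeeded. Clearly $t\le n/L$ and $\nu\le\Gamma/2$. We have $\norm{\nabla f(p)}\le L\norm{p-w^*}\le2LR$. Hence $\norm{y-p}\le2LRT$ and $\Phi_0\le2(1+LT)L^2R^2T$. By \eqref{eq:Phi}, all potentials so far are at most $\bar\Phi=3(1+LT)L^2R^2T$. The point $c_k$ is a convex combination of $x_{k-1}$, $z_{k-1}$, and $y$, at which $h$ is at most $\bar\Phi$, $LT\bar\Phi$, and $\bar\Phi$, respectively. Therefore
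\[
\norm{\nabla f(c_k)}+\eps\le\norm{\nabla f(p)}+\sqrt{2Lh(c_k)}+\eps\le3LR+\sqrt{2L(1+LT)\bar\Phi}\le\Gamma .
\]
So all calls succeed with probability at least $1-\delta$. In that event, \eqref{eq:Phi} and $2T\Phi_0\le T^2\Gamma^2$ give
$\norm{Z_I}^2\le(1-\beta)^IT^2\Gamma^2+T^2(\eps^2+\nu^2)\le T^2(\eps+2\nu)^2$.
\end{proof}

\section{DLAGP}\label{sec:dl}

For the upper bounds we may assume $\tau_0<\tau<LR^2/2$, which forces $\eps<LR$. Both algorithms compete with a shrunken copy $u$ of $w^*$. Define
\[
\rho=R-\frac\eps L,\qquad u=\frac\rho Rw^*,\qquad \he=\eps+\frac\Delta{2R}.
\]
Since $\tau_0\le\eps R\le2\tau_0$, we have
\begin{equation}\label{eq:he}
\tau/(2R)\le\he\le2\tau/R .
\end{equation}
Moreover $\norm u\le\rho$, and smoothness gives $f(u)\le f(w^*)+\eps^2/(2L)$. As $\eps\rho+\eps^2/(2L)=\tau_0$, a vector $w$ has gap at most $\tau$ whenever
\begin{equation}\label{eq:goal}
f(w)\le f(u)+\he\rho+\Delta/2 .
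\end{equation}

For the lower bounds we write $z_+=\max\{z,0\}$ and use the one-sided Huber function
\[
H_{a,L}(z)=\int_0^z\min\{Lx_+,a\}\,dx .
\]
It is convex, $L$-smooth, nondecreasing, $a$-Lipschitz, and zero for $z\le0$. Also $H_{a,L}(z)\ge az-a^2/(2L)$, with equality for $z\ge a/L$.

\subsection{Answers for Q1}\label{sec:q1}

The construction in \cite[Theorem 2]{st26} already rules out $\tau<\tau_0$, provided $B\ge\eps$. Give all clients $H_{\eps,L}(R-w)$, or give all of them $H_{\eps,L}(R+w)$, and let every reply be $0$. Each output has gap at least $H_{\eps,L}(R)=\tau_0$ on one of the two inputs, so on one of them the server fails with probability at least $1/2$.

Every $\tau>\tau_0$ is attained by a sequence of proximal steps of halving length. Let $\chi=LR^2/\Delta$ and $J=\lceil\log_2(4\chi)\rceil$.
\code{
\>{\bf algorithm AGP-halve}\\
\>1.\> $y_0\leftarrow0$\\
\>2.\>{\bf for} $j=1,\dots,J$ {\bf do}\\
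\>3.\>\> $T_j\leftarrow2^{-j}\rho/\he$\\
\>4.\>\> $y_j\leftarrow$ \texttt{long-step}$(y_{j-1},\,T_j,\,\Delta/(4R),\,\delta/J)$\\
\>5.\>{\bf return} $y_J$
}

\framed{\begin{theorem}\label{thm:halve}
With probability at least $1-\delta$, \texttt{\upshape AGP-halve} returns a vector with gap at most $\tau$. It makes
$O\big((n\log\chi+\sqrt{nLR^2/\tau}\,)\log^2\chi\,\log(n\chi/\delta)\big)$ queries.
\end{theorem}}

\begin{proof}
For $p=\prox_T(y)$ and any $v$, convexity gives the known bound (cf.\ \cite{thg17})
\begin{equation}\label{eq:ppm}
f(p)-f(v)\le\frac{\ip{y-p}{p-v}}T\le\frac{\norm{y-v}^2}{4T}.
\end{equation}
Let $p_0=u$ and $p_j=\prox_{T_j}(y_{j-1})$. If the $j$-th call succeeds, then $\norm{y_j-p_j}\le T_j\he=2^{-j}\rho$. The bound $\norm{y_j-p_j}\le2^{-j}\rho$ also holds for $j=0$. By nonexpansiveness, $\norm{y_j-w^*}\le\norm{y_{j-1}-w^*}+2^{-j}\rho$, so the iterates stay within $2R$ of $w^*$. Theorem~\ref{thm:prox} thus applies to each call in turn, and all calls succeed with probability at least $1-\delta$.

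By \eqref{eq:ppm},
\[
f(p_j)-f(p_{j-1})\le\frac{(2^{1-j}\rho)^2}{4T_j}=2^{-j}\he\rho .
\]
Summing gives $f(p_J)\le f(u)+\he\rho$. Finally, $f(y_J)-f(p_J)\le\norm{\nabla f(y_J)}\,2^{-J}\rho\le2LR^22^{-J}\le\Delta/2$, which proves \eqref{eq:goal}.

By \eqref{eq:he}, $LT_j\le2^{1-j}LR^2/\tau$, and $\Gamma/\nu=O(\chi^3)$ in every call. Summing the cost in Theorem~\ref{thm:prox} over $j$ gives the query bound.
\end{proof}

This proves Theorem~\ref{thm:main}(i). The guarantee can also be made sensitive to $\norm{w^*}$, as in \cite[Theorem 3]{st26}.

\framed{\begin{corollary}\label{cor:sensitive}
For every $\tau>0$ with $\tau\ge\eps\norm{w^*}$, the server can reach gap $\tau$ with probability $1-\delta$ using $O((n+\sqrt{nK})\log^4(2+nK/\delta))$ queries, where $K$ is given in \eqref{eq:K}.
\end{corollary}}

\begin{proof}
The number $R'=\min\{R,\tau/\eps\}$ bounds $\norm{w^*}$, and $LR'^2/\tau\le K$. If $\tau\ge LR'^2/2$, return $0$. Otherwise $\eps\le\tau/R'<LR'$, and we run \texttt{AGP-halve} with $R'$ in place of $R$. The slack $\Delta=\tau-\eps R'+\eps^2/(2L)$ is decreasing in $\eps$ on $[0,\tau/R']$, so it is at least $\tau^2/(2LR'^2)$. Hence $\chi\le2K^2$.
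\end{proof}

\subsection{Answers for Q2: A Bound Independent of $n$}\label{sec:sample}

We may now also assume $\tau<BR$, so that $\he\le2B$ by \eqref{eq:he}. Let $m=\lceil C'Q_2\rceil$ for a sufficiently large absolute constant $C'$, and set
\[
\lambda=\frac\he\rho,\qquad
\eta=\frac1{1000}\min\Big\{\frac\Delta{B^2},\frac{\sqrt{\tau\Delta}}{BLR}\Big\},\qquad
\omega_k=\Big(1-\frac km\Big)^2 .
\]
Unless indicated otherwise, sums over $k$ in this subsection and in Appendix~\ref{app:sample} run from $0$ to $m-1$.
\code{
\>{\bf algorithm AGP-sample}\\
\>1.\> $w_0\leftarrow0$\\
\>2.\>{\bf for} $k=0,\dots,m-1$ {\bf do}\\
\>3.\>\> draw a uniformly random client $i_k$; let $g_k$ and $g_k'$ be its replies at $w_k$ and at $0$\\
\>4.\>\> $\kappa_k\leftarrow\lambda\norm{w_k}/(16B)$, \ $G_k\leftarrow g_k+\kappa_kg_k'+\lambda w_k$\\
\>5.\>\> $w_{k+1}\leftarrow$ the projection of $w_k-\eta G_k$ onto $\{w:\norm w\le\rho\}$\\
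\>6.\>{\bf return} $\sum_k\omega_k(1-\kappa_k)w_k\,\big/\,\sum_k\omega_k(1+\kappa_k)$
}

\framed{\begin{theorem}\label{thm:sample}
\texttt{\upshape AGP-sample} makes $O(Q_2)$ queries and, with probability at least $1-\delta$, returns a vector with gap at most $\tau$.
\end{theorem}}

The algorithm differs from stochastic gradient descent in three ways.
\begin{itemize}
\item The term $\lambda w_k$ limits the effect of the perturbations to $\he\rho$, and leaves a surplus of order $\lambda\norm{w_k}^2$ in the analysis.
\item The weights $\omega_k$ decay quadratically, which lets that surplus absorb most of the usual regret term.
\item The sampling variance in the direction of $u$ grows with $\ip{-\nabla f(0)}u$. The extra query at the origin cancels this contribution.
\end{itemize}

\head{Proof of Theorem~\ref{thm:sample}.} Note that $0\le\kappa_k\le1/8$. Define
\[
W=\sum_k\omega_k\ge\frac m3,\qquad \hat w_k=\frac{1-\kappa_k}{1+\kappa_k}w_k,\qquad
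\Sigma=\sum_k\omega_k\Big(\ip{G_k}{w_k-u}-\frac\lambda4\norm{w_k}^2\Big).
\]
Appendix~\ref{app:sample} proves the next lemma.

\framed{\begin{lemma}\label{lem:sample}
(a) We always have $\Sigma\le W\Delta/4$. (b) With probability at least $1-\delta$,
\[
\sum_k\omega_k(1+\kappa_k)\big(f(\hat w_k)-f(u)-\he\rho\big)\le\Sigma+W\Delta/4 .
\]
\end{lemma}}

The output is the average of the points $\hat w_k$ with weights $\omega_k(1+\kappa_k)$, whose sum is at least $W$. Jensen's inequality and the lemma give \eqref{eq:goal}. This proves Theorem~\ref{thm:sample}, and with it Theorem~\ref{thm:main}(ii). \qed

\subsection{Answers for Q2: Matching Lower Bounds}\label{sec:lower}

We now prove Theorem~\ref{thm:main}(iii), and assume its hypotheses for a sufficiently small $c$. Replacing $\ell_i(w)$ with $\ell_i(Rw)$ lets us take $R=1$. Thus
\[
\eps\le2\tau,\qquad \Delta\le\tau\le c\min\{B,L\},\qquad \delta\le c\Delta/\tau .
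\]
Fix a correct algorithm that makes at most $q$ queries. Two of our three bounds reduce to the following counting problem, analyzed in Appendix~\ref{app:lower}.

\framed{\begin{lemma}\label{lem:count}
Let $c_1=10^{-3}$, $0<\pi\le1/2$, and $0<\delta\le\pi^2/4$. Let $M,N,n$ be positive integers with $N\le n/2$ and $M\ln(2/\pi)\le c_1N$. Among $n$ items, a uniformly random subset of size $N$ or $N-M$ is marked. Suppose that a randomized test inspects at most $q$ items, accepts with probability at least $\pi$ for size $N$, and accepts with probability at most $\delta$ for size $N-M$. Then
\[
q>c_1\min\{n,\ (nN/M^2)\ln(1/\delta)\}.
\]
\end{lemma}}

\head{Clients That Differ at the Origin.} In the first construction, the perturbations hide a slope of $\eps$, and the remaining slope of order $\Delta$ has to be found by sampling.

\framed{\begin{lemma}\label{lem:lb1}
$q=\Omega(\min\{n,\ (B^2/\Delta^2)\ln(1/\delta)\})$, even for $d=1$.
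\end{lemma}}

\begin{proof}
Let $s=3\Delta$, $\varrho=1-(\eps+s)/L\ge1/2$, and $\psi(w)=H_{s,L}(|w|-\varrho)$. For $\sigma\in\{1,-1\}$, consider
\[
\ell_i(w)=H_{\eps,L}(1-\sigma w)+\psi(w)+x_iw,\qquad\text{where }\tfrac1n\textstyle\sum_ix_i=-\sigma s .
\]
The first two terms have nonzero curvature on disjoint open intervals, so $\ell_i$ is convex and $L$-smooth. Client $i$ replies $\psi'(w)+x_i$, which is within $\eps$ of $\ell_i'(w)$.

For $\sigma=1$, the function $f$ is nonincreasing and is constant on $[1,\infty)$. So $|w^*|\le1$, and every $w\le0$ has gap at least
\[
f(0)-f(1)=\tau_0+s-\psi(1)\ge\tau_0+s\varrho>\tau .
\]
Symmetrically, every $w\ge0$ fails for $\sigma=-1$. Taking all $x_i$ equal shows $q\ge1$, which settles the case of bounded $n$.

For $n$ above a large constant, put $N=\lfloor n/2\rfloor$, $M=\lceil4sn/B\rceil$, and $G=2sn/M\le B/2$. Unmarked clients get $x_i=GN/n-s$, and marked clients get that value minus $G$. Then $|\ell_i'(0)|\le\eps+G+s\le B$. Marking $N$ clients corresponds to $\sigma=1$, and marking $N-M$ corresponds to $\sigma=-1$. A reply reveals only whether the client is marked.

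Since $M\le12cn+1$, Lemma~\ref{lem:count} applies with $\pi=1/2$ to the test that accepts when the output is positive. If $M=1$, then $nN/M^2\ge n$. Otherwise $M\le8sn/B$, and $nN/M^2=\Omega(B^2/\Delta^2)$.
\end{proof}

\head{Clients That Agree at the Origin.} In the second construction, the candidate solutions are the vertices of a simplex of dimension about $\sqrt{\tau/\Delta}$. The correct vertex is indicated by a small shortage of one rare type of client.

\framed{\begin{lemma}\label{lem:lb2}
$q=\Omega(\min\{n,\ (BL/(\tau\Delta))\ln(1/\delta)\})$.
\end{lemma}}

\begin{proof}
Let $\gamma=\Delta/\tau\le1$. By Lemma~\ref{lem:lb1}, we may assume $B/L\le\gamma$ and $n\ge B^2/\Delta^2$. The former implies $L\gamma^2\ge\Delta/c$. Set $L'=L/3$, $s=4\Delta$, and
\[
k=\Big\lceil\frac{30}{\sqrt\gamma}\Big\rceil,\qquad M=\Big\lceil\frac{snk}{L'}\Big\rceil,\qquad
G=\frac{sn}M\le\frac{L'}k,\qquad A=\Big\lfloor\frac B{1000sk}\Big\rfloor,\qquad N=AM .
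\]
As $k\le31/\sqrt\gamma$, we have $A/k=\Omega(B/\tau)=\Omega(1/c)$, and hence $\ln(2k)\le c_1A$. We also have $kN\le MB/(1000s)\le n/4$. For $M=1$ this follows from $n\ge B/\Delta$. For $M\ge2$ it follows from $M\le6snk/L$ and $kB/L\le31$.

\emph{The inputs.} In $\real^k$, take unit vectors $v_1,\dots,v_k$ with sum $0$ and pairwise inner products $-1/(k-1)$, and a unit vector $v_0$ orthogonal to them. Let $a_l=v_l+v_0/4$ for $l\in[k]$, and let $\psi(w)=\frac{L'}2(\norm w-1+\gamma/8)_+^2$. Define
\[
F_0(w)=\psi(w)-As\sum_{l=1}^k\ip{a_l}w,\qquad F_l(w)=F_0(w)+H_{G,L'}(\ip{a_l}w)\quad(l\in[k]).
\]
In input $j\in[k]$, there are $N_j=N-M$ clients of type $j$ and $N_l=N$ clients of each other type $l\in[k]$. The remaining clients have type $0$. Types are assigned uniformly at random. A client of type $l$ holds the loss $F_l(w)-\eps\ip{v_j}w$ and replies $\nabla F_l(w)$. Each loss is convex and $L$-smooth, and its gradient at $0$ has norm at most $Ask/4+\eps\le B$.

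Let $\phi(z)=H_{G,L'}(z)-Gz+G^2/(2L')$. This function is nonnegative and vanishes for $z\ge1/k$. Since $NG/n=As$ and $MG/n=s$, the objective of input $j$ is, up to an additive constant,
\[
f_j(w)=\sum_{l=1}^k\frac{N_l}n\phi(\ip{a_l}w)+\psi(w)-(\eps+4\Delta)\ip{v_j}w-\Delta\ip{v_0}w .
\]

\emph{Good and bad outputs.} Consider $u_j=(1-\gamma/4)v_j+(12/k)v_0$. It satisfies
\[
\norm{u_j}^2\le(1-\gamma/4)^2+0.16\gamma\le(1-\gamma/8)^2,\qquad
\ip{a_l}{u_j}\ge\frac3k-\frac1{k-1}\ge\frac1k\quad(l\in[k]).
\]
Hence $f_j(u_j)\le-(\eps+4\Delta)(1-\gamma/4)\le-\eps-2.5\Delta$. On the unit sphere, $f_j\ge L'\gamma^2/128-\eps-5\Delta>f_j(u_j)$, because $L\gamma^2\ge\Delta/c$. By convexity, $f_j$ is minimized inside the unit ball, so the input is legal. If $\ip{v_j}w\le0$, then
\[
f_j(w)\ge\psi(w)-\Delta\norm w\ge-\Delta-\Delta^2/(2L')>-1.5\Delta,
\]
and the gap of $w$ exceeds $\eps+\Delta\ge\tau$.

\emph{The reduction.} Run the algorithm, cut off after $q$ queries, against a random assignment with $N$ clients of every type in $[k]$ and the same reply rule. Since $\sum_jv_j=0$, there is a $j$ such that the output satisfies $\ip{v_j}w\le0$ with probability at least $1/k$. On input $j$ this event has probability at most $\delta\le1/(4k^2)$.

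The positions of the types other than $0$ and $j$ have the same law in both experiments, so they can be treated as coin tosses of the test. Apply Lemma~\ref{lem:count} with $\pi=1/k$ to the remaining clients, of which there are at least $3n/4$, with type $j$ marked. We obtain $q=\Omega(\min\{n,(nA/M)\ln(1/\delta)\})$. For $M=1$ this is $\Omega(n)$. For $M\ge2$,
\[
\frac{nA}M\ge\frac{AL}{6sk}=\Omega\Big(\frac{BL}{s^2k^2}\Big)=\Omega\Big(\frac{BL}{\tau\Delta}\Big).\qedhere
\]
\end{proof}

\head{Few Clients.} The last bound has the same order as that of \cite{ws16}. We need it for unrestricted query points and for $B$ as small as a constant times $\tau$, so Appendix~\ref{app:lower} gives a proof.

\framed{\begin{lemma}\label{lem:lb3}
If $n\le L/(336\tau)$, then $q=\Omega(\sqrt{nL/\tau})$, even when all replies are exact.
\end{lemma}}

If $n\le L/(336\tau)$, Lemma~\ref{lem:lb3} gives $q=\Omega(Q_1)$. Otherwise $Q_1=O(n)$, and Lemmas~\ref{lem:lb1} and~\ref{lem:lb2} give $q=\Omega(\min\{n,Q_2\})=\Omega(\min\{Q_1,Q_2\})$. Theorem~\ref{thm:main} is now proved.

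\subsection{Discussion}\label{sec:discussion}

Some improvement over \eqref{eq:old} follows from earlier work. Running the method of \cite{d08} on a ball of radius $R$, with all clients queried in each iteration, costs $O(n\sqrt{LR^2/\tau})$ queries once $\tau$ exceeds a large enough multiple of $\eps R$. Ignoring logarithms, Theorem~\ref{thm:halve} saves a further factor of $\min\{\sqrt n,\sqrt{LR^2/\tau}\}$ and covers every $\tau>\tau_0$. The saving relies on randomization, which is necessary even with exact gradients \cite{ws16}. If the average of all replies is treated as the reply of one client, \texttt{AGP-halve} becomes deterministic and costs $\tO(n\sqrt{LR^2/\tau})$ queries.

Likewise, the standard analysis of projected stochastic gradient descent \cite{njls09}, with the perturbation bounded crudely, gives gap $2\eps R+O((B+LR)R\sqrt{\ln(1/\delta)/m})$ after $m$ queries. That bound says nothing for $\tau\le2\eps R$. For larger $\tau$, it needs at least of order $1+LR/B$ times more queries than Theorem~\ref{thm:sample}.

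Finally, the lower bounds use clients whose replies are fixed functions of the query point, while the upper bounds allow full adaptivity. Adaptivity therefore costs the server at most logarithmic factors.

\section{Conclusions}

The high-probability query complexity of DLAGP is $\min\{Q_1,Q_2\}$ up to logarithmic factors. A server that can afford to contact every client may approach the threshold at polylogarithmic extra cost, whereas a server that samples a few clients pays polynomially in $1/\Delta$. Three matters remain open: the exact logarithmic factors when $Q_1<Q_2$; the complexity when $\delta$ is constant and $\Delta\ll\tau$, which Lemma~\ref{lem:lb2} does not cover; and the complexity in small dimension.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:short}}\label{app:short}

\subsection{The Procedure}

In this appendix, $J=\lceil\log_2(96\Gamma^2/\nu^2)\rceil$ and $\omega_j=2^{j-1}/(2^J-1)$ for $j\in[J]$. Let $\Lambda\ge2$ be an integer of order $\log(nJ/\delta)$, with a sufficiently large constant factor, and let $\theta=1/\Lambda$. A bar denotes an average over the $n$ clients.

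The procedure runs $J$ \emph{epochs}. An epoch has $128$ \emph{rounds}, and a round has $n\Lambda$ \emph{steps}. The end of a round is a \emph{checkpoint}. Each checkpoint of epoch $j$ has weight $\omega_j/128$, so the weights sum to one.
\code{
\>{\bf algorithm short-step} $(y,t,\Gamma,\nu,\delta)$\\
\>1.\> $g_i\leftarrow$ the reply of client $i$ at $y$, for every $i\in[n]$\\
\>2.\>{\bf for} each of the $128Jn\Lambda$ steps {\bf do}\\
\>3.\>\> draw a uniformly random client $i$, and let $v$ be its reply at $y-t\bar g$\\
\>4.\>\> $g_i\leftarrow(1-\theta)g_i+\theta v$\\
\>5.\> $x^{out}\leftarrow$ the average of the points queried in epoch $J$\\
\>6.\> $g^{out}\leftarrow$ the weighted average of $\bar g$ over all checkpoints\\
\>7.\>{\bf return} $(x^{out},g^{out})$
}
The number of queries is as claimed. For the analysis, write $g_i=a_i+e_i$, where $a_i$ is obtained by applying Lines 1 and 4 to the true gradients, and $e_i$ by applying them to the perturbations. Then $\norm{e_i}\le\eps$ and $\ell_i^*(a_i)<\infty$ at all times.

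\subsection{Primal and Dual Gaps}

For $x,e\in\real^d$ and $a=(a_1,\dots,a_n)$, define
\[
P_e(x)=f(x)+\frac{\norm{x-y+te}^2}{2t},\qquad
D_e(a)=\ip{\bar a}{y-te}-\frac t2\norm{\bar a}^2-\frac1n\sum_i\ell_i^*(a_i).
\]
Expanding the square shows that
\begin{equation}\label{eq:dualgap}
P_e(x)-D_e(a)=\frac1n\sum_i\big(\ell_i(x)+\ell_i^*(a_i)-\ip{a_i}x\big)+\frac{\norm{x-y+t(\bar a+e)}^2}{2t}\ \ge0 .
\end{equation}
With $V(e)=\min_xP_e(x)$, put
\[
\cP(x,e)=\tfrac2t\big(P_e(x)-V(e)\big),\qquad \cG(a,e)=\tfrac2t\big(V(e)-D_e(a)\big).
\]
Both are nonnegative and convex in their first argument.

\begin{lemma}\label{lem:lip}
$\sqrt{\cP(x,e)}$ and $\sqrt{\cG(a,e)}$ are $1$-Lipschitz in $e$.
\end{lemma}
\begin{proof}
The function $V$ is convex, being a partial minimum of a jointly convex function. The function $V(e)-\frac t2\norm e^2$ is concave, being a minimum of affine functions. So if $\phi(e)$ denotes either $\cP(x,e)$ or $\cG(a,e)$, then $\phi(e)-\norm e^2$ is concave. For each $e$ there is therefore a vector $b$ with $\phi(e+z)\le\phi(e)+\ip bz+\norm z^2$ for all $z$. Taking $z=-b/2$ and using $\phi\ge0$ gives $\norm b\le2\sqrt{\phi(e)}$. Hence $\phi(e+z)\le(\sqrt{\phi(e)}+\norm z)^2$.
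\end{proof}

In any state of the procedure, let $x=y-t\bar g$ be the next query point, and define
\[
\zeta_i=\tfrac2t\big(\ell_i(x)+\ell_i^*(a_i)-\ip{a_i}x\big)\ge0 .
\]
By \eqref{eq:dualgap},
\begin{equation}\label{eq:zeta}
\bar\zeta=\cP(x,\bar e)+\cG(a,\bar e).
\end{equation}
The following is the ascent inequality of SDCA \cite{sz13}.

\begin{lemma}\label{lem:sdca}
Let $0<\vartheta\le1/2$. Replacing $a_i$ with $(1-\vartheta)a_i+\vartheta\nabla\ell_i(x)$, with $\bar e$ held fixed, lowers $\cG(a,\bar e)$ by at least $\vartheta\zeta_i/n$. In particular, $\zeta_i\le2n\,\cG(a,\bar e)$.
\end{lemma}
\begin{proof}
Let $z=\nabla\ell_i(x)-a_i$. By the strong convexity of $\ell_i^*$, the value $D_{\bar e}(a)$ grows by at least
\[
\frac\vartheta n\Big(\ip zx-\ell_i^*(\nabla\ell_i(x))+\ell_i^*(a_i)\Big)+\Big(\frac{\vartheta(1-\vartheta)}{2Ln}-\frac{t\vartheta^2}{2n^2}\Big)\norm z^2 .
\]
The first parenthesis equals $t\zeta_i/2$ by the Fenchel--Young equality. The second is nonnegative because $tL\le n$. For the last claim, take $\vartheta=1/2$ and use $\cG\ge0$.
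\end{proof}

\subsection{One Epoch}

Index the steps of epoch $j$ by $k$. Let $\cG_k$, $\zeta_{k,i}$, and $\bar\zeta_k$ be the values of $\cG(a,\bar e)$, $\zeta_i$, and $\bar\zeta$ just before step $k$, and let $i_k$ be the client drawn. Let $\sigma_k$ be the distance between the perturbation received at that step and the current $e_{i_k}$. The step moves $\bar e$ by $\theta\sigma_k/n$. Define
\[
\pi_j=\frac\theta n\sum_k\sigma_k,\qquad \mu_j=\sqrt{\cG_1}+\pi_j .
\]
Thus $\pi_j$ is the length of the path traced by $\bar e$ in epoch $j$. Lemmas~\ref{lem:lip} and~\ref{lem:sdca} give
\begin{equation}\label{eq:step}
\sqrt{\cG_{k+1}}\le\sqrt{\cG_k-\theta\zeta_{k,i_k}/n}+\theta\sigma_k/n .
\end{equation}
By the triangle inequality in $\real^2$, the square root of $\cG_k+\frac\theta n\sum_{l<k}\zeta_{l,i_l}$ grows by at most $\theta\sigma_k/n$ at step $k$. So, throughout the epoch,
\begin{equation}\label{eq:budget}
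\cG_k\le\mu_j^2\qquad\text{and}\qquad\sum_k\zeta_{k,i_k}\le n\Lambda\mu_j^2 .
\end{equation}
After Line 1, identity \eqref{eq:dualgap} at $x=y$ gives $\cG(a,\bar e)\le\norm{\bar g}^2\le\Gamma^2$. Hence $\mu_1\le\Gamma+\pi_1$. Since $\sigma_k\le2\eps$, each $\pi_j$ is at most $256\eps$, and so $\mu_j\le257J\Gamma$ always.

\begin{lemma}\label{lem:events}
With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] In every epoch $j$, the average of $\bar\zeta_k$ over its steps is at most $(\mu_j^2+\nu^2)/16$.
\item[(b)] In every round, no client is drawn more than $2\Lambda$ times.
\end{enumerate}
\end{lemma}
\begin{proof}
By a Chernoff bound, (b) fails with probability at most $128Jn\exp(-\Lambda/3)$.

For (a), consider the levels $H=\nu^2,2\nu^2,4\nu^2,\dots$, up to the first one above $(257J\Gamma)^2$. There are $O(J)$ of them. Fix an epoch and a level. Let $X_k=\zeta_{k,i_k}/(2nH)$ if $\cG_k\le H$, and $X_k=0$ otherwise. By Lemma~\ref{lem:sdca}, $X_k\in[0,1]$. Let $\bar X_k$ be its expectation given everything before the draw of $i_k$.

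Since $\exp(-x)\le1-x/2$ on $[0,1]$, the process $\exp(\sum_{l\le k}(\bar X_l/2-X_l))$ is a supermartingale. Hence $\sum_k\bar X_k\le2\sum_kX_k+\Lambda$, except with probability $\exp(-\Lambda/2)$. By a union bound and the choice of $\Lambda$, this holds for all epochs and levels, together with (b), with probability at least $1-\delta$.

For epoch $j$, take the smallest level $H\ge\mu_j^2$, so that $H\le2(\mu_j^2+\nu^2)$. By \eqref{eq:budget}, $\cG_k\le H$ at every step, and
\[
\sum_k\bar\zeta_k\le2\sum_k\zeta_{k,i_k}+2nH\Lambda\le4n\Lambda H .
\]
Dividing by the number $128n\Lambda$ of steps proves (a).
\end{proof}

\subsection{Combining the Epochs}

Assume the events of Lemma~\ref{lem:events}. Write $\langle\!\langle\cdot\rangle\!\rangle$ for the weighted average over checkpoints, and put
\[
a^{out}=\langle\!\langle a\rangle\!\rangle,\qquad e=\langle\!\langle\bar e\rangle\!\rangle,\qquad
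A=\sum_j\omega_j\mu_j^2,\qquad \Pi=\sum_j\omega_j\pi_j^2 .
\]
Then $g^{out}=\bar a^{out}+e$ and $\norm e\le\eps$. The variance decomposition reads
\begin{equation}\label{eq:S}
S:=\eps^2-\norm e^2=\langle\!\langle\,\norm{\bar e-e}^2\rangle\!\rangle+\langle\!\langle\,\eps^2-\norm{\bar e}^2\rangle\!\rangle,
\end{equation}
and both terms on the right are nonnegative.

\head{Bounding $\Pi$.} Let $s_i=\eps^2-\norm{e_i}^2\ge0$. For any vectors $b,b'$,
\[
\norm{(1-\theta)b+\theta b'}^2=(1-\theta)\norm b^2+\theta\norm{b'}^2-\theta(1-\theta)\norm{b-b'}^2 .
\]
So step $k$ replaces $s_{i_k}$ with at least $(1-\theta)(s_{i_k}+\theta\sigma_k^2)$. By event (b) and $(1-\theta)^{2\Lambda}\ge1/16$, at the end of any round
\[
\eps^2-\norm{\bar e}^2\ \ge\ \bar s\ \ge\ \frac\theta{16n}\sum\sigma_k^2\ \ge\ \frac1{16}\Big(\frac\theta n\sum\sigma_k\Big)^2 .
\]
The sums here are over the $n/\theta$ steps of the round, and the last inequality is Cauchy--Schwarz. Applying Cauchy--Schwarz again over the $128$ rounds of each epoch, and then \eqref{eq:S}, we get
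\begin{equation}\label{eq:Pi}
\Pi\le16\cdot128^2\,S=2^{18}S .
\end{equation}

\head{Bounding $A$.} By event (a) and \eqref{eq:zeta}, some step of epoch $j$ has $\sqrt{\cG_k}\le(\mu_j+\nu)/4$. By \eqref{eq:step}, it follows that $\mu_{j+1}\le(\mu_j+\nu)/4+\pi_j+\pi_{j+1}$. Hence
\[
\mu_{j+1}^2\le\mu_j^2/4+\nu^2/4+4\pi_j^2+4\pi_{j+1}^2 .
\]
Multiply by $\omega_{j+1}=2\omega_j$, sum over $j<J$, and add $\omega_1\mu_1^2\le2\omega_1(\Gamma^2+\pi_1^2)$. This gives $A\le2\omega_1\Gamma^2+A/2+\nu^2/4+12\Pi$. As $\omega_1\Gamma^2\le\nu^2/48$,
\begin{equation}\label{eq:A}
A\le\tfrac7{12}\nu^2+24\Pi .
\end{equation}

\head{Bounding the Output's Gap.} By convexity, Lemma~\ref{lem:lip}, \eqref{eq:budget}, and \eqref{eq:S},
\[
\cG(a^{out},e)\le\langle\!\langle\,2\cG(a,\bar e)+2\norm{\bar e-e}^2\rangle\!\rangle\le2A+2S .
\]
Because $\omega_J\ge1/2$, we have $\mu_J^2\le2A$ and $\pi_J^2\le2\Pi$, and some checkpoint of epoch $J$ has $\norm{\bar e-e}^2\le2S$. So $\norm{\bar e-e}\le\sqrt{2S}+\pi_J$ throughout that epoch. By convexity, Lemma~\ref{lem:lip}, \eqref{eq:zeta}, and event (a),
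\[
\cP(x^{out},e)\le3\Big(\frac{2A+\nu^2}{16}+2S+2\Pi\Big).
\]
Adding the last two displays and using \eqref{eq:A} and \eqref{eq:Pi},
\[
\tfrac2t\big(P_e(x^{out})-D_e(a^{out})\big)\le3A+8S+6\Pi+\tfrac14\nu^2\le2\nu^2+8S+78\Pi\le2(\nu^2+CS).
\]
Let $\xi$ be the first term on the right of \eqref{eq:dualgap}, evaluated at $(x^{out},a^{out})$. The last display is then exactly \eqref{eq:short2}. Averaging the inequalities $\ell_i(v)\ge\ip{a_i^{out}}v-\ell_i^*(a_i^{out})$ over $i$ gives \eqref{eq:short1}. \qed

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Write $r_k=\norm{w_k}$ and $D_k=\nabla\ell_{i_k}(w_k)-\nabla\ell_{i_k}(0)$. If $e_k$ and $e_k'$ are the perturbations in $g_k$ and $g_k'$, then
\begin{equation}\label{eq:G}
G_k=D_k+(1+\kappa_k)\nabla\ell_{i_k}(0)+(e_k+\kappa_ke_k'+\lambda w_k).
\end{equation}
Recall that $\eps\le\he=\lambda\rho\le2B$ and $\kappa_k\le1/8$. Also $\lambda\ge\tau/(2R^2)$ by \eqref{eq:he}, and $\eta\le1/(2L)$ because $\sqrt{\tau\Delta}\le BR$.

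\subsection{Proof of Part (a)}

For $\norm v\le\rho$, let $\psi_k=\norm{w_k-v}^2-\norm v^2$. Then $\psi_0=0$ and $\psi_k\ge-2\norm vr_k$. Since projection is nonexpansive, $\ip{G_k}{w_k-v}\le(\psi_k-\psi_{k+1})/(2\eta)+\frac\eta2\norm{G_k}^2$. Summation by parts, with $\omega_m=0$, gives
\begin{equation}\label{eq:regret}
\sum_k\omega_k\ip{G_k}{w_k-v}\le\frac{\norm v}\eta\sum_{k=1}^m(\omega_{k-1}-\omega_k)r_k+\frac\eta2\sum_k\omega_k\norm{G_k}^2 .
\end{equation}
By \eqref{eq:G}, $\norm{G_k-D_k}\le6B$. Together with $\norm{D_k}^2\le L\ip{D_k}{w_k}$, this yields
\[
\norm{G_k}^2\le2L\ip{G_k}{w_k}+12LBr_k+72B^2 .
\]
Sum with the weights $\omega_k$, and apply \eqref{eq:regret} with $v=0$. As $L\eta\le1/2$, we obtain
\[
\frac\eta2\sum_k\omega_k\norm{G_k}^2\le\eta\sum_k\omega_k(12LBr_k+72B^2)
\le\sum_k\omega_k\Big(\frac\lambda8r_k^2+\frac{288\eta^2L^2B^2}\lambda+72\eta B^2\Big).
\]
For $1\le k<m$ we have $\omega_{k-1}-\omega_k\le3\sqrt{\omega_k}/m$, and hence
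\[
\frac\rho\eta(\omega_{k-1}-\omega_k)r_k\le\frac\lambda8\omega_kr_k^2+\frac{18\rho^2}{\lambda\eta^2m^2}.
\]
For $k=m$ the left side is at most $\rho^2/(\eta m^2)$. Now apply \eqref{eq:regret} with $v=u$ and use $W\ge m/3$:
\[
\frac\Sigma W\le72\eta B^2+\frac{288\eta^2L^2B^2}\lambda+\frac{54R^2}{\lambda\eta^2m^2}+\frac{3R^2}{\eta m^3}.
\]
Since $\Delta\le\tau\le BR$, a large enough $C'$ ensures $m\ge100R^2/(\eta\sqrt{\tau\Delta})$ and $m\ge\tau/\Delta$. The four terms are then at most $0.072\Delta$, $0.001\Delta$, $0.011\Delta$, and $0.03\Delta$. Their sum is below $\Delta/4$. \qed

\subsection{Proof of Part (b)}

We bound from below the contribution of each of the three terms of \eqref{eq:G} to $\sum_k\omega_k\ip{G_k}{w_k-u}$.

\head{The Third Term.} We have
\[
\ip{e_k}{w_k-u}\ge-\frac{\he^2}{2\lambda}-\frac\lambda2\norm{w_k-u}^2,\qquad
2\ip{w_k}{w_k-u}=r_k^2+\norm{w_k-u}^2-\norm u^2 .
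\]
Since $\he^2/(2\lambda)+\lambda\rho^2/2=\he\rho$ and $\ip{e_k'}{w_k-u}\ge-2Br_k-\he\rho$, it follows that
\begin{equation}\label{eq:t3}
\ip{e_k+\kappa_ke_k'+\lambda w_k}{w_k-u}\ge\frac\lambda2r_k^2-(1+\kappa_k)\he\rho-2\kappa_kBr_k .
\end{equation}

\head{The Second Term.} The quantities $w_k$ and $\kappa_k$ are fixed before $i_k$ is drawn. So the variables $\omega_k(1+\kappa_k)\ip{\nabla\ell_{i_k}(0)-\nabla f(0)}{w_k-u}$ are martingale differences, of magnitude at most $5BR$. By Azuma's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:t2}
\sum_k\omega_k(1+\kappa_k)\ip{\nabla\ell_{i_k}(0)-\nabla f(0)}{w_k-u}\ge-5BR\sqrt{2m\ln(2/\delta)} .
\end{equation}

\head{The First Term.} Let $\tilde\ell_i(w)=\ell_i(w)-\ell_i(0)-\ip{\nabla\ell_i(0)}w\ge0$, and let $\tilde f$ be the average of these functions. Put $Y_k=\min\{\tilde\ell_{i_k}(u),L\rho r_k\}$. Then
\[
\ip{D_k}{w_k-u}\ge\tilde\ell_{i_k}(w_k)-Y_k .
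\]
For the first entry of the minimum this is convexity. For the second it follows from $\ip{D_k}{w_k}\ge\tilde\ell_{i_k}(w_k)$ and $\norm{D_k}\le Lr_k$.

Let $U_k=\omega_k(Y_k-\tilde\ell_{i_k}(w_k))$ and $s=\lambda/(16BL\rho)$. Both $Y_k$ and $\tilde\ell_{i_k}(w_k)$ lie in $[0,L\rho r_k]$. Hence $|sU_k|\le\kappa_k$ and $(sU_k)^2\le\kappa_ks\omega_k(Y_k+\tilde\ell_{i_k}(w_k))$. Use $\exp(x)\le1+x+x^2$ for $|x|\le1$, and take the expectation over $i_k$ given the past:
\[
\E[\exp(sU_k)]\le\exp\Big(s\omega_k\big((1+\kappa_k)\tilde f(u)-(1-\kappa_k)\tilde f(w_k)\big)\Big).
\]
Convexity and $\tilde f(0)=0$ give $(1-\kappa_k)\tilde f(w_k)\ge(1+\kappa_k)\tilde f(\hat w_k)$. Also $1/s\le32BLR^3/\tau$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:t1}
\sum_k\omega_k\ip{D_k}{w_k-u}\ge\sum_k\omega_k(1+\kappa_k)\big(\tilde f(\hat w_k)-\tilde f(u)\big)-\frac{32BLR^3}\tau\ln\frac2\delta .
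\end{equation}

\head{The Sum.} From $(1+\kappa_k)(w_k-\hat w_k)=2\kappa_kw_k$ we get
\[
(1+\kappa_k)\big(\tilde f(\hat w_k)-\tilde f(u)+\ip{\nabla f(0)}{w_k-u}\big)\ge(1+\kappa_k)\big(f(\hat w_k)-f(u)\big)-2\kappa_kBr_k .
\]
Combine this with \eqref{eq:t3}--\eqref{eq:t1}, and note that $4\kappa_kBr_k=\lambda r_k^2/4$. The result is
\[
\Sigma\ge\sum_k\omega_k(1+\kappa_k)\big(f(\hat w_k)-f(u)-\he\rho\big)-5BR\sqrt{2m\ln\frac2\delta}-\frac{32BLR^3}\tau\ln\frac2\delta .
\]
For large enough $C'$, the two subtracted terms total at most $m\Delta/12\le W\Delta/4$. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\noindent{\bf Proof of Lemma~\ref{lem:count}.} Suppose that $q$ is at most the stated bound. We may assume that exactly $q$ distinct items are inspected. By symmetry, the observed bits are independent of the test's coins and are distributed as a sample without replacement.

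Write $\alpha=q/n\le c_1$, $N'=N-M$, and $\Lambda=\ln(2/\pi)\in[1,\frac12\ln(1/\delta)]$. Let $x$ be the number of marks observed. The moment generating function of $x$ is at most that for sampling with replacement \cite[Theorem 4]{h63}, so Bernstein's inequality applies. For size $N$ it shows that, except with probability $\pi/2$,
\begin{equation}\label{eq:typical}
x\le\alpha N'+z,\qquad\text{where } z=\alpha M+\sqrt{2\alpha N\Lambda}+\Lambda\le3c_1N .
\end{equation}
Consider a bit sequence satisfying \eqref{eq:typical}. Its probability for size $N'$, divided by its probability for size $N$, is
\begin{align*}
\prod_{l=1}^M\frac{N'+l-x}{N'+l}\cdot\frac{n-N+l}{n-N+l-(q-x)}
&\ge\Big(\frac{1-x/N'}{1-(q-x)/(n-N')}\Big)^M\\
&\ge\Big(\frac{1-\alpha-z/N'}{1-\alpha+z/(n-N')}\Big)^M\\
&\ge(1-4z/N)^M\ \ge\ \exp(-8Mz/N),
\end{align*}
where we used $N'\ge N/2$ and $n-N'\ge N$. By assumption, $\alpha M^2/N\le c_1\ln(1/\delta)$ and $M\Lambda/N\le c_1$. Thus $Mz/N\le(2c_1+\sqrt{c_1})\ln(1/\delta)$, and the ratio exceeds $\sqrt\delta$.

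For size $N$, the test accepts and \eqref{eq:typical} holds with probability at least $\pi/2$. For size $N'$, it therefore accepts with probability greater than $\frac\pi2\sqrt\delta\ge\delta$, a contradiction. \qed

\head{Proof of Lemma~\ref{lem:lb3}.} Set
\[
\beta=7\tau,\qquad k=\Big\lfloor\sqrt{\frac L{48\beta n}}\Big\rfloor\ge1,\qquad a=\frac1{\sqrt{nk}},\qquad \eta=\frac a{12(k+1)} .
\]
We show that an algorithm with $q\le nk/2$ fails with probability at least $1/2$ on a random input.

\emph{The input.} The space has one coordinate $w_0$ and $nk$ further blocks of $D$ coordinates each, where $D=\lceil8nk(2q+1)/\eta^2\rceil$. For $i\in[n]$ and $j\in[k]$, let $v_{i,j}$ be an independent, uniformly random standard basis vector of block $(i,j)$. Write $x_{i,0}=aw_0$ and $x_{i,j}=\ip{v_{i,j}}w$. \emph{Link} $j$ of client $i$ is the constraint $x_{i,j-1}-x_{i,j}\le\eta$. Let $S_i^0$ (resp.\ $S_i^1$) be the set of points of norm at most $1/2$ that satisfy all even (resp.\ odd) links of client $i$. Define
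\[
\ell_i(w)=-\beta w_0+\frac L4\Big(\mathrm{dist}(w,S_i^0)^2+\mathrm{dist}(w,S_i^1)^2\Big).
\]
This function is convex and $L$-smooth, and its gradient at $w$ is determined by the projections of $w$ onto the two sets. Both sets contain $0$, so $\norm{\nabla\ell_i(0)}=\beta\le B$.

The point with $w_0=1/3$, with $x_{i,j}=a/3$ for all $i,j$, and with all other coordinates zero has squared norm $2/9$ and lies in every set. Hence $\min f\le-\beta/3$. If $\norm w>1$, then $f(w)\ge-\beta\norm w+L\norm w^2/8>0$. So $\norm{w^*}\le1$, and any output of norm above $1$ fails.

\emph{Each query reveals at most one link.} Consider a simulated run in which the $j$-th query to client $i$ is answered using only its links numbered at most $j$. Of the two projections, compute first the one whose parity differs from that of $j$. Then $v_{i,j}$ is not used until the second projection of that query.

Fix $(i,j)$. Collect all projections computed before $v_{i,j}$ is first used. If it is never used, also collect the output, provided that its norm is at most $1$. These are at most $2q+1$ points of the unit ball, and they are independent of $v_{i,j}$. Each has at most $4/\eta^2$ coordinates of magnitude above $\eta/2$. By a union bound, with probability at least $1/2$, every point $p$ collected for any pair $(i,j)$ satisfies $|\ip{v_{i,j}}p|\le\eta/2$.

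Assume this event. A link omitted from a simulated projection involves only vectors not yet used, so the projected point satisfies it. That point is therefore also the projection onto the true set. Consequently, the simulated run coincides with the real one.

\emph{The output fails.} Let the output $w$ have norm at most $1$. At least half of the clients receive fewer than $k$ queries, and each of them has $x_{i,k}\le\eta/2$ at $w$. The violations of the $k$ links of such a client sum to at least $aw_0-(k+1)\eta=a(w_0-1/12)$. Links of equal parity have orthogonal normals of squared norm at most $2$. So the two squared distances in $\ell_i(w)$ sum to at least half the sum of the squared violations, which is at least $a^2(w_0-1/12)_+^2/(2k)$. Therefore
\[
f(w)\ge-\beta w_0+\frac L{16nk^2}\Big(w_0-\frac1{12}\Big)_+^2\ge-\frac\beta{12}-\frac{4\beta^2nk^2}L\ge-\frac\beta6 .
\]
The gap of $w$ is at least $\beta/6>\tau$. A correct algorithm thus has $q>nk/2=\Omega(\sqrt{nL/\tau})$. \qed

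\end{document}
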